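\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{natbib}
\usepackage[small,bf]{titlesec}

\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\Vq}{V_{\mathrm{quota}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Sharp Limits on Pure Performance Targeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A principal with a fixed budget chooses a rewarding rule and the dependence among an agent's private costs, so as to maximize the expected number of performances. Solan, Tabbach, and Zhao showed that with two periods and costs uniform on $[0,1]$, she does best with a \emph{quota}, which pays the whole budget for a set number of performances. We determine how much of this conclusion survives when the per-period costs share an arbitrary continuous distribution. For two periods we solve the design problem and show that quotas guarantee exactly two thirds of the optimum. Among symmetric log-concave densities, only the uniform densities that start at zero make a quota optimal at every budget. For unrestricted horizons we find the exact guarantee at every performance level. In particular, the best quota secures two fifths of the optimum and loses fewer than two performances, and neither constant can be improved.
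\end{abstract}

\onehalfspacing

\section{Introduction}

A sponsor who has a fixed sum with which to motivate repeated effort often sets a quota: the recipient collects the sum if he delivers a stated number of times, and collects nothing otherwise. \citet{STZ} give a rationale for this practice. In their two-period model, the principal chooses both the rewarding rule and the dependence between the agent's two private costs. When every form of dependence is available, she can confine herself to the \emph{purely sufficient} rule, a quota of one, and the \emph{purely sustained} rule, a quota of two. The finer rules that she needs under independent costs become superfluous.

That result is derived for costs that are uniform on $[0,1]$. The assumption has content, because the agent adds his costs and compares them with money, so costs cannot be replaced by their ranks. A task may carry a fixed cost, for instance, or be almost free on some occasions and very costly on others. We ask how far the result extends when the cost in each period follows a common continuous distribution that is otherwise arbitrary.

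We first solve the two-period problem. The choice of a rule and a joint distribution reduces to the choice of two numbers, subject to explicit inequalities in the quantile function of the cost (Proposition~\ref{p:solution}). The solution uses dependence in two ways. It matches costs across periods, as in the uniform case. It also leaves the agent uncertain about his next cost.

To see why uncertainty helps, suppose that half of the cost draws are close to zero and half are close to the budget, and that one draw of each kind adds up to slightly more than the budget. A quota of one yields one performance. A quota of two attracts at most half of the agents, so it also yields at most one performance on average. Now let costs be highly persistent, and offer nearly the whole budget for the first performance and a small sum for the second. An agent who is sure that his cost will stay low would skip period~1. If he faces a slight risk of a high cost, he performs in period~1 as a precaution, and then he usually performs again. High-cost agents perform once. The average is close to $\frac32$.

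This is the worst case. With two periods, the best quota always attains two thirds of the optimum (Proposition~\ref{p:two}). Smaller losses are common. For log-concave densities, a condition on the lower half of the distribution is necessary and sufficient for a quota to be optimal at every budget (Proposition~\ref{p:test}). Any positive fixed cost violates it, and so does every symmetric log-concave density that is not uniform.

We then let the horizon be arbitrary. If some scheme attains $j+\alpha$ expected performances, with $j\ge2$ an integer and $0<\alpha\le1$, then a quota attains $\max\{j-1,\,j\alpha\}$. Taken over all horizons and distributions, this bound is exact for every $j$ and $\alpha$ (Proposition~\ref{p:many}). Quotas therefore guarantee two fifths of the optimum, and no larger fraction. In the examples that show this, the superior scheme has \emph{independent} costs, while the quota may be paired with any dependence. Control over dependence is thus no substitute for a well-designed rule.

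Section~\ref{s:lit} reviews earlier work, and Section~\ref{s:model} sets out the model. Section~\ref{s:solution} solves the two-period problem, and Section~\ref{s:two} compares the solution with quotas. Section~\ref{s:many} treats longer horizons. Section~\ref{s:end} concludes, and the Appendix contains the longer proofs.

\section{Related Literature}\label{s:lit}

The model and the two pure rules are due to \citet{STZ}. Their Proposition~3 describes all optimal schemes for two periods, costs uniform on $[0,1]$, and budgets up to one. Its proof starts from the fact that the principal can induce a performance at every cost below the budget. For general distributions she cannot, so we need a different upper bound. They also report that quotas are optimal at certain budgets in a three-period version, and they leave intermediate budgets and longer horizons open. We do not find the optimal scheme for those horizons. We find the largest possible loss from using a quota instead.

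Several papers design rewards for a given cost process. \citet{LT} study capped sanctions in two periods with independent types. \citet{Liu} studies independent costs over a finite horizon under limited liability, and gives conditions under which it is optimal to reward consecutive work. \citet{IWL} solve a static screening problem with an ex-post budget. In multitask moral hazard with capped payments, threshold contracts are optimal under the conditions of \citet{BG} and \citet{STT}. In none of these papers does the principal choose the dependence among costs. Our comparison of simple and optimal rules is in the spirit of \citet{HR}.

Our proofs borrow three ideas. The coupling in Section~\ref{s:solution} comes from the theorem of \citet{Strassen}; see \citet{KMS} for economic uses of the underlying order, and \citet{KCW} for the link between persuasion and matching. That an agent may work more when the difficulty of his task is partly concealed is a theme of \citet{ES}. Finally, Lemma~\ref{l:groups} adapts the linear grouping technique that \citet{FL} introduced for bin packing.

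\section{Model}\label{s:model}

A principal (she) faces a risk-neutral agent (he) for $n\ge2$ periods, without discounting. In period $t$ the agent privately learns his cost $C_t$ and decides whether to perform. Each $C_t$ has the same continuous distribution function $F$ on $[0,\infty)$, with $F(0)=0$. The agent has no information about future costs beyond what his past and current costs reveal.

The principal has a budget $w>0$. A \emph{rewarding rule} assigns a total payment $R(S)\in[0,w]$ to each set $S$ of periods in which the agent may have performed. A \emph{scheme} consists of a rule and a joint distribution of $(C_1,\dots,C_n)$ with marginals $F$. The agent knows the scheme and maximizes the expectation of $R(S)-\sum_{t\in S}C_t$. He performs when indifferent.\footnote{This is the convention of \citet{STZ}. As in their purely sustained scheme, a positive mass of types may be indifferent at the optimum.} The \emph{performance level} of the scheme is $E|S|$, and $V$ denotes its supremum over all schemes.

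\begin{definition}
For $k\in\{1,\dots,n\}$, the \emph{quota $k$} is the rule that pays $w$ if $|S|\ge k$ and pays $0$ otherwise. We write $\Vq$ for the supremum of the performance level over all quotas and all joint distributions with marginals $F$.
\end{definition}

When $n=2$ we call the costs $A$ and $B$. We write $(x,y,z)$ for the rule with $R(\emptyset)=0$, $R(\{1\})=x$, $R(\{2\})=y$, and $R(\{1,2\})=x+z$. The two quotas are $(w,w,0)$ and $(0,0,w)$.

\subsection{Simple bounds on performance}

Let $Q(u)=\inf\{c\ge0: F(c)\ge u\}$ be the quantile function, so that $Q(0)=0$ and $Q(1)$ may be infinite. It is strictly increasing and left-continuous, and for $c\geq 0$ we have $Q(u)\le c$ if and only if $u\le F(c)$. The lowest cost is $\underline c=Q(0+)$. We describe joint distributions through the \emph{ranks} $U_t=F(C_t)$, which are uniform on $[0,1]$ and satisfy $C_t=Q(U_t)$ almost surely.

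\begin{lemma}\label{l:bounds}
If a scheme has performance level $v$, then $v\le nF(w)$ and $\int_0^v Q(u/n)\rmd u\le w$.
\end{lemma}

\begin{proof}
The agent never performs at a cost above $w$, since stopping for good is strictly better. This gives the first bound. If he performs in period $t$ with probability $p_t$, his expected cost in that period is at least $\int_0^{p_t}Q$. This is convex in $p_t$, so his expected total cost is at least $n\int_0^{v/n}Q$. It is also at most $w$, because he can secure a nonnegative payoff.
\end{proof}

\section{The Optimal Scheme with Two Periods}\label{s:solution}

Let $n=2$, and suppose the principal wants the agent to perform with probability $p$ in period~1 and with probability $q$ in period~2. Put
\[
\ell=(q-p)^+,\qquad m=\min\{p,1-q\},\qquad d=p-m=(p+q-1)^+ .
\]
She can make the two groups of performers overlap as much as possible, so that a mass $\ell$ performs only in period~2. Or she can make them overlap as little as possible, so that a mass $d$ performs twice and a mass $m$ performs only in period~1. These patterns generalize sustained and sufficient targeting, and we mark them by $+$ and $-$. For $u\in[0,p]$, define
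\[
\pi^+(u)=\min\{q,\ell+u\},\qquad
\pi^-(u)=\begin{cases} d,& u\le m,\\ q,& u>m.\end{cases}
\]
Let
\begin{equation}\label{e:Wpm}
W^\pm(p,q)=\sup_{0<s\le p}\ \frac1s\int_0^s\Bigl[Q(p-u)+Q\bigl(\pi^\pm(u)\bigr)\Bigr]\rmd u ,
\end{equation}
with $W^\pm(0,q)=0$, and let
\[
W(p,q)=\max\Bigl\{Q(q),\ \min\bigl\{W^+(p,q),\,W^-(p,q)\bigr\}\Bigr\}.
\]

\begin{proposition}\label{p:solution}
Let $n=2$. For every continuous $F$ and every $w$,
\[
V=\max\bigl\{p+q:\ (p,q)\in[0,1]^2,\ W(p,q)\le w\bigr\}.
\]
If $(p,q)$ attains the maximum, then there is an optimal scheme with the rule
\[
(x,y,z)=\begin{cases}
\bigl(w-Q(q),\,Q(\ell),\,Q(q)\bigr),&\text{if } W^+(p,q)\le w,\\[2pt]
\bigl(w-Q(d),\,Q(q),\,Q(d)\bigr),&\text{otherwise.}
\end{cases}
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{a:solution}, which also constructs the joint distribution.
\end{proof}

The formula has the following meaning. Under the rule $(w-z,y,z)$, the agent performs in period~1 exactly when
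\begin{equation}\label{e:IC}
A+E\bigl[h(B)\mid A\bigr]\le w,\qquad\text{where } h(b)=\min\{b,z\}+(y-b)^+ .
\end{equation}
The first term of $h$ is what he will lose in period~2, either by working or by giving up $z$. The second is the value of waiting, which he gives up by starting now. When $y\le z$, the function $h$ is nondecreasing, and the hope of a low cost draws him in. When $y>z$, it is nonincreasing, and the fear of a high cost does. The inequality $W^\pm\le w$ says that, for every $s$, the mass $s$ of performers with the highest first costs would satisfy \eqref{e:IC} on average if they were given the lowest available values of $h(B)$.

\begin{remark}
The proof does not use the equality of the two marginals. If they differ, the proposition holds with the quantile function of $A$ in the term $Q(p-u)$ and that of $B$ everywhere else.
\end{remark}

\begin{example}\label{x:shift}
Add a fixed cost of $1$ to the uniform model, so that costs are uniform on $[1,2]$. Let $w=2+\sigma$ with $0<\sigma<1$. Appendix~\ref{a:shift} shows that
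\[
V=\max\bigl\{\sqrt{1+\sigma^2},\,2\sigma\bigr\},\qquad \Vq=\max\{1,2\sigma\}.
\]
Both quotas are therefore suboptimal when $\sigma<1/\sqrt3$. At $w=2.5$ the best quota yields $1$, while the rule $(x,y,z)\approx(1.382,\,1.736,\,1.118)$, with suitable dependence, yields $\sqrt5/2\approx1.118$.

The entire gain depends on uncertainty. Suppose $B$ is a function of $A$ and the performance level exceeds $1$. Then some type knowingly chooses to perform twice, so $R(\{1\})$ and $R(\{2\})$ are at most $w-1$. No type then performs at a cost above $w-1$, and the performance level is at most $2F(w-1)=2\sigma$.
\end{example}

\section{The Performance of Quotas with Two Periods}\label{s:two}

We begin with the value of each quota. Define
\[
\omega(p)=W^+(p,p)=\sup_{0<s\le p}\frac1s\int_0^s\bigl[Q(p-u)+Q(u)\bigr]\rmd u .
\]
This function is nondecreasing. Letting $s\to0$ gives
\begin{equation}\label{e:omega}
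\omega(p)\ge Q(p)+\underline c\qquad\text{for } p>0 .
\end{equation}

\begin{lemma}\label{l:quota}
Let $n=2$. The highest performance level under quota~$1$ is $\min\{1,2F(w)\}$. Under quota~$2$ it is $2p^*$, where $p^*=\max\{p:\omega(p)\le w\}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{a:quota}.
\end{proof}

\subsection{The worst case}

\begin{proposition}\label{p:two}
Let $n=2$, and put $\Psi(v)=\max\bigl\{\min\{1,v\},\,2(v-1)\bigr\}$.

\noindent(i) For every continuous $F$ and every $w$, we have $\Vq\ge\Psi(V)\ge\frac23V$.

\noindent(ii) For every $v\in[1,2)$ and $\eps>0$, there is a continuous $F$ on $[0,1]$ such that, with $w=1$, we have $V\ge v-\eps$ and $\Vq\le\Psi(v)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{a:two}.
\end{proof}

In a scheme with level $V$, a mass of at least $V-1$ performs twice. Part~(i) says that quota~2 can attract an equal mass. Part~(ii) makes the example of the Introduction precise. Taking $v=\frac32$ shows that $\frac23$ cannot be improved.

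\subsection{When nothing is lost}

Let $M=Q(\frac12)$ be the median cost. Consider the condition
\begin{equation}\label{e:test}
\int_0^s\bigl[Q(\tfrac12-u)+Q(u)\bigr]\rmd u\le Ms\qquad\text{for all } s\in(0,\tfrac12].
\end{equation}
At the budget $M$, quota~1 reaches its ceiling of one performance. Condition \eqref{e:test}, which is $\omega(\frac12)\le M$, says that quota~2 can take over at this very budget.

\begin{proposition}\label{p:test}
Let $n=2$, and let $F$ be continuous with an interval as its support.

\noindent(i) If \eqref{e:test} fails, then $V>\Vq$ on a nondegenerate interval of budgets.

\noindent(ii) If \eqref{e:test} holds and $F$ has a log-concave density, then $V=\Vq=2F(w)$ for every $w$.

\noindent(iii) If $F$ has a symmetric log-concave density, then $V=\Vq$ for every $w$ if and only if $F$ is uniform on $[0,b]$ for some $b>0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{a:test}.
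\end{proof}

By \eqref{e:omega}, the condition fails whenever $\underline c>0$. It also fails, at small $s$, when a continuous density is lower at zero than at the median. This covers all lognormal distributions and all gamma distributions with shape parameter above one. The condition holds for exponential costs, whose quantile function is superadditive.

\section{Relaxing the Two-Period Horizon}\label{s:many}

We now allow any number of periods. Define
\[
\Phi(v)=\begin{cases}
\min\{1,v\},& 0\le v\le2,\\
\max\{j-1,\ j\alpha\},& v=j+\alpha,\quad j\in\{2,3,\dots\},\ \alpha\in(0,1].
\end{cases}
\]
This function is continuous and nondecreasing.

\begin{proposition}\label{p:many}
(i) For every $n$, every continuous $F$, and every $w$, we have $\Vq\ge\Phi(V)$.

\noindent(ii) For every $v\ge1$ and $\eps>0$, there are a horizon $n$ and a continuous $F$ on $[0,1]$ such that, with $w=1$, a scheme with independent costs attains at least $v-\eps$, while $\Vq\le\Phi(v)+\eps$. For $v\le2$ one can take $n=3$.

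\noindent(iii) The bounds $\Vq\ge\frac25V$ and $\Vq>V-2$ hold for all $n$, continuous $F$, and $w$. Over this class, neither constant can be improved.
\end{proposition}

\begin{proof}
See Appendix~\ref{a:many}.
\end{proof}

For part~(i), we sort the low cost draws into $k$ groups and give each performing agent one draw from each group. His first cost tells him when these draws will arrive, so he has no reason to gamble.

Part~(ii) rests on a weakness of quotas: they let the agent wait. Let the usual cost be slightly above $w/j$, and let an almost free opportunity arrive $\alpha$ times on average. Under a quota of $j$ or more, the agent can postpone costly work until he has seen nearly all of his opportunities. He then works mainly if he has been lucky, and each lucky draw brings at most $j$ performances. A smaller quota brings at most $j-1$.

A better rule pays almost the whole budget for performing in each of the first $j-1$ periods and once in a final window. The agent must now start before he knows his luck. The small chance of a free opportunity in the window makes starting worthwhile, and once he has started he finishes. A negligible piece rate collects the free opportunities in between. The total is close to $j+\alpha$.

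The largest relative loss occurs at $j=2$ and $\alpha=\frac12$, where this rule yields almost $\frac52$ and no quota yields much more than $1$. Already with three periods, the guarantee is at most one half.

\section{Conclusion}\label{s:end}

The optimality of pure targeting depends on the distribution of costs. When that distribution is continuous and common to all periods, quotas guarantee exactly two thirds of the optimum with two periods, and exactly two fifths over all horizons. In the worst cases, the better scheme induces the agent to act before his uncertainty is resolved. For a funding agency, this is a reason to attach dates to its requirements, even when it can select recipients by the pattern of their costs.

Our worst-case distributions are concentrated near two points, and we have not determined the largest loss under log-concave densities. The exact constant for each fixed $n\ge3$ also remains open. For $n=3$ it lies between $\frac25$ and $\frac12$.

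\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{p:solution}}\label{a:solution}

We use the following form of Strassen's theorem (\citealp{Strassen}; see \citealp[Section~4.A]{SS}).

\begin{quote}
Let $X$ and $Y$ be bounded random variables whose quantile functions satisfy $\int_{1-s}^1Q_X\le\int_{1-s}^1Q_Y$ for all $s\in[0,1]$. Then $X$ and $Y$ can be coupled so that $X\le E[Y\mid X]$ almost surely.
\end{quote}

Steps 1--3 concern an arbitrary scheme. Let $D$ be the event, determined by $A$, that the agent performs in period~1. Let $p=P(D)$, and let $q$ be the probability that he performs in period~2.

\medskip
\noindent\underline{Step 1}: The incentive constraint.

Put $z=\bigl(R(\{1,2\})-R(\{1\})\bigr)^+$ and $y=\bigl(R(\{2\})-R(\emptyset)\bigr)^+$. Since $B>0$ almost surely, the agent performs in period~2 exactly when $B\le z$ on $D$, and exactly when $B\le y$ off $D$. Hence $q\le F(\max\{y,z\})$, and so $Q(q)\le w$.

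Performing in period~1 leads to the payoff $R(\{1\})+(z-B)^+-A$. This is at most $w-\min\{B,z\}-A$, because $R(\{1\})+z\le w$. Not performing leads to at least $(y-B)^+$. Thus \eqref{e:IC} holds on $D$. For the rule $(w-z,y,z)$ both estimates are exact, so \eqref{e:IC} is then also sufficient for performing.

\medskip
\noindent\underline{Step 2}: Let $\pi=\pi^+$ if $y\le z$, and $\pi=\pi^-$ otherwise. Then, for every $c\ge0$,
\begin{equation}\label{e:dom}
P\bigl(D,\ h(B)\le c\bigr)\le\bigl|\{u\in[0,p]:\pi(u)\le F(c)\}\bigr|,
\end{equation}
where $|\cdot|$ denotes length.

If $c<\min\{y,z\}$, the left side is zero, since $h\ge\min\{y,z\}$. If $F(c)\ge q$, the right side is $p$, since $\pi\le q$. We may therefore assume that $c\ge\min\{y,z\}$ and $F(c)<q$. By Step~1, $c<\max\{y,z\}$.

Suppose $y\le c<z$. Then $h(B)\le c$ is equivalent to $B\le c$. The agents who perform only in period~2 have mass at least $\ell$, lie outside $D$, and have $B\le c$. So the left side is at most $F(c)-\ell$. Since $0\le F(c)-\ell<q-\ell\le p$, this number equals the right side.

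Suppose $z\le c<y$. Since $h=y$ on $[0,z]$, the event on the left requires $B>z$. The agent then performs only in period~1, which has probability at most $m$. The agents who perform twice have mass at least $d$ and have $B\le z$. Hence $d\le F(c)<q$, and the right side equals $m$.

\medskip
\noindent\underline{Step 3}: $W(p,q)\le w$.

Fix $s\in(0,p]$, and let $D_s$ be the part of $D$ of probability $s$ on which $A$ is largest. Since $P(D,\,A\le c)\le F(c)$ for all $c$,
\[
E[A\,\mathbf 1_{D_s}]\ge\int_0^sQ(p-u)\rmd u .
\]
By \eqref{e:dom}, the law of $h(B)$ given $D$ first-order dominates the law of $Q(\pi(\xi))$, where $\xi$ is uniform on $[0,p]$. As $\pi$ is nondecreasing, $h(B)$ integrates to at least $\int_0^sQ(\pi(u))\rmd u$ over any part of $D$ of probability $s$. The event $D_s$ is determined by $A$, so integrating \eqref{e:IC} over it gives
\begin{equation}\label{e:major}
\int_0^s\bigl[Q(p-u)+Q(\pi(u))\bigr]\rmd u\le ws\qquad\text{for all } s\in(0,p].
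\end{equation}
Together with $Q(q)\le w$, this proves the claim.

\medskip
\noindent\underline{Step 4}: If $W(p,q)\le w$, some scheme with the stated rule attains at least $p+q$.

If $p=0$, the stated rule has $y=Q(q)$, so every agent with $B\le y$ performs at least once. Assume $p>0$. Use the sign $+$ if $W^+(p,q)\le w$ and the sign $-$ otherwise. Then \eqref{e:major} holds for the corresponding $\pi$, and letting $s\to0$ shows that $Q(p)\le w$.

Let $U$ and $\xi$ be uniform on $[0,p]$. Inequality \eqref{e:major} is the hypothesis of Strassen's theorem for $X=Q(U)$ and $Y=w-Q(\pi(\xi))$. Take the resulting coupling, recover $U=F(X)$, and draw $\xi$ from its conditional law given $Y$. Then
\begin{equation}\label{e:couple}
Q(U)+E\bigl[Q(\pi(\xi))\mid U\bigr]\le w .
\end{equation}
Define
\[
\psi^+(\xi)=\ell+\xi,\qquad
\psi^-(\xi)=\begin{cases}1-\xi,&\xi\le m,\\ \xi-m,&\xi>m.\end{cases}
\]
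The variable $\psi(\xi)$ is uniform on a set $J\subseteq[0,1]$ of length $p$, namely $J^+=[\ell,\max\{p,q\}]$ or $J^-=(0,d]\cup[1-m,1]$. Note that $d\le q\le1-m$.

With probability $p$, let $(U_1,U_2)=(U,\psi(\xi))$. Otherwise, draw $U_1$ and $U_2$ independently and uniformly from $(p,1]$ and $[0,1]\setminus J$, respectively. Both ranks are then uniform on $[0,1]$.

Under the stated rule, $h(Q(\psi(\xi)))=Q(\pi(\xi))$. For the sign $+$, this holds because $h(b)=\min\{b,Q(q)\}$ when $b\ge Q(\ell)$. For the sign $-$, it holds because $h(b)=Q(d)$ when $b\ge Q(q)$, and $h(b)=Q(q)$ when $b\le Q(d)$. By \eqref{e:couple} and Step~1, almost every type with $U_1\le p$ performs in period~1.

Suppose that no other type does. An agent with $U_2\in J$ then performs in period~2 when $B\le z$, and any other agent does so when $B\le y$. For either sign, this happens exactly when $U_2\le q$, up to a null set. The performance level is then $p+q$. If other types do perform in period~1, each of them performs at least once instead of at most once, so the level does not fall.

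\medskip
\noindent\underline{Step 5}: The maximum exists.

The function $Q$ is lower semicontinuous. Let $(p_i,q_i)\to(p,q)$ with $p>0$. For every $u\in(0,p)$ other than $m$, the corresponding values $\pi_i^\pm(u)$ converge to $\pi^\pm(u)$. By Fatou's lemma, for each $s<p$ the average in \eqref{e:Wpm} is at most $\liminf_iW^\pm(p_i,q_i)$. The case $s=p$ follows by monotone convergence. Hence $W^+$ and $W^-$ are lower semicontinuous; at $p=0$ this is immediate. So is $W$, and the set $\{W\le w\}$ is compact. It contains $(0,0)$. Steps 3 and 4 now give the proposition. \qed

\subsection{Proof of Lemma~\ref{l:quota}}\label{a:quota}

Under quota~1 the agent performs at most once, so Lemma~\ref{l:bounds} bounds the level by $\min\{1,2F(w)\}$. If $U_2=1-U_1$, he knows both costs in period~1 and performs whenever the smaller one is below $w$. This attains the bound.

The number $p^*$ exists because $\omega$ is lower semicontinuous. Under quota~2 we have $h(b)=\min\{b,w\}$, and only agents in $D$ ever perform, so the level is at most $2p$, where $p=P(D)$. Since $p\le F(w)$,
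\[
P\bigl(D,\ h(B)\le c\bigr)\le\min\{p,F(c)\}\qquad\text{for all } c\ge0 .
\]
This is \eqref{e:dom} with $\pi(u)=u$. The argument of Step~3 gives $\omega(p)\le w$, and so $p\le p^*$.

Conversely, if $p^*>0$, use the joint distribution of Step~4 with the sign $+$ and $p=q=p^*$. On $\{U_1\le p^*\}$ we have $B\le Q(p^*)\le w$ and $A+E[B\mid A]\le w$. These agents perform twice under quota~2. \qed

\subsection{Calculations for Example~\ref{x:shift}}\label{a:shift}

Here $Q(u)=1+u$ for $u>0$. Thus $\omega(p)=2+p$ for $p>0$, and Lemma~\ref{l:quota} gives $\Vq=\max\{1,2\sigma\}$.

Suppose $W(p,q)\le w$ and $d=p+q-1>0$. If $W^+(p,q)\le w$, letting $s\to0$ gives $p+\ell\le\sigma$, so $p+q\le2\sigma$. If $W^-(p,q)\le w$, letting $s\to0$ gives $p+d\le\sigma$. Taking $s=p$ and using $m+q=1$ gives $p^2/2+d\le\sigma p$. Therefore
\[
2d\le\sigma^2-(\sigma-p)^2\le\sigma^2-d^2,
\]
that is, $p+q=1+d\le\sqrt{1+\sigma^2}$.

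It remains to attain this value when $\sigma\le1/\sqrt3$. Take $d=\sqrt{1+\sigma^2}-1$, $p=\sigma-d$, and $q=1-\sigma+2d$, so that $m=\sigma-2d>0$. The integrand of $W^-$, less $w$, equals $-u$ on $(0,m]$. On $(m,p)$ it is at least $q-\sigma$, which is positive because $1+d\ge2\sigma$. Its integral over $[0,p]$ is $p^2/2+d-\sigma p=0$. All partial integrals are thus nonpositive. Since $Q(q)\le2$, we conclude that $W(p,q)\le w$. \qed

\subsection{Proof of Proposition~\ref{p:two}}\label{a:two}

\noindent\emph{Proof of part (i).} Lemmas \ref{l:bounds} and \ref{l:quota} give $\Vq\ge\min\{1,V\}$. Suppose $V>1$, and let $(p,q)$ be a maximizer in Proposition~\ref{p:solution}. Then $d=V-1\le\min\{p,q\}$. For $u\le d$ we have $\pi^+(u)\ge u$, $\pi^-(u)\ge u$, and $Q(p-u)\ge Q(d-u)$. Hence
\[
\omega(d)\le\min\{W^+(p,q),W^-(p,q)\}\le w ,
\]
and Lemma~\ref{l:quota} gives $\Vq\ge2(V-1)$. Finally, $\min\{1,V\}\ge\frac23V$ when $V\le\frac32$, and $2(V-1)\ge\frac23V$ when $V\ge\frac32$.

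\medskip
\noindent\emph{Proof of part (ii).} Let $\theta=\max\{\frac12,v-1\}$ and $0<\gamma<\min\{\frac18,\frac\eps4\}$. Let $F$ spread mass $\theta$ uniformly on $[\gamma,2\gamma]$ and mass $1-\theta$ uniformly on $[1-\gamma/2,\,1]$. By \eqref{e:omega}, $\omega(p)>1$ for every $p>\theta$. Hence $\Vq\le2\theta=\Psi(v)$.

Now take $p=\theta$ and $q=1-4\gamma$, so that $m=4\gamma$ and $d=\theta-4\gamma$. The integrand of $W^-$ is at most $4\gamma<\frac12$ for $u\le4\gamma$, and at most $1+2\gamma$ afterwards. Its average over $[0,s]$ is thus below $1$ when $s\le4\gamma$. For larger $s$, its integral is at most $2\gamma+(s-4\gamma)(1+2\gamma)\le s$. Since $Q(q)\le1$, we have $W(p,q)\le1$, and so $V\ge1+\theta-4\gamma\ge v-\eps$. \qed

\subsection{Proof of Proposition~\ref{p:test}}\label{a:test}

\noindent\emph{Proof of part (i).} Since the support is an interval, $Q$ is continuous on $(0,1)$. By assumption $\omega(\frac12)>M$, so we can fix $q\in(\frac12,1)$ with $Q(q)<\omega(\frac12)$. Let $m=1-q$ and $p=m+d$, with $d>0$ small. Because $\pi^-$ is nondecreasing,
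\[
W^-(p,q)\le Q(m+d)+\frac{mQ(d)+dQ(q)}{m+d}.
\]
As $d\to0$, the right side tends to $Q(m)+\underline c$. This is less than $M+\underline c$, which is at most $\omega(\frac12)$ by \eqref{e:omega}. Hence $W(p,q)<\omega(\frac12)$ for some $d>0$. For every budget in $[W(p,q),\,\omega(\frac12))$, Proposition~\ref{p:solution} gives $V\ge1+d$, while Lemma~\ref{l:quota} gives $\Vq\le1$.

\medskip
\noindent\emph{Proof of part (ii).} Let $f$ be the density. It is positive and continuous in the interior of the support, so $Q'=1/(f\circ Q)$ on $(0,1)$. By \eqref{e:omega} and \eqref{e:test}, $\underline c=0$. Moreover, $f(0+)\ge f(M)$. Otherwise $Q(\frac12-u)+Q(u)>M$ for all small $u>0$, contrary to \eqref{e:test}.

Concavity of $\log f$ now implies that $f\ge f(M)$ on $(0,M]$ and that $f$ is nonincreasing above $M$. Hence $Q'(p)\ge Q'(p-u)$ whenever $\frac12\le p<1$ and $0<u<p$. It follows that
\[
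H_p(s)=\int_0^s\bigl[Q(p-u)+Q(u)-Q(p)\bigr]\rmd u
\]
is nonincreasing in $p$ on $[\max\{\frac12,s\},1)$.

Fix $p\in[\frac12,1)$. For $s\le\frac12$, condition \eqref{e:test} gives $H_p(s)\le H_{1/2}(s)\le0$. For $\frac12<s\le p$, the integrand of $H_s$ is symmetric about $s/2$, so
\[
H_p(s)\le H_s(s)=2H_s(s/2)\le2H_{1/2}(s/2)\le0 .
\]
Thus $\omega(p)\le Q(p)$ on $[\frac12,1)$. If $F(w)>\frac12$, it follows that $p^*\ge F(w)$, and quota~2 attains $2F(w)$. If $F(w)\le\frac12$, quota~1 attains $2F(w)$. By Lemma~\ref{l:bounds}, no scheme does better.

\medskip
\noindent\emph{Proof of part (iii).} By parts (i) and (ii), $V=\Vq$ for all $w$ if and only if \eqref{e:test} holds. The uniform distribution on $[0,b]$ satisfies it with equality. Conversely, we have seen that \eqref{e:test} forces $\underline c=0$ and $f\ge f(M)$ on $(0,M]$. A symmetric log-concave density is maximal at $M$. It is therefore constant on $(0,2M)$, the interior of its support. \qed

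\subsection{Proof of Proposition~\ref{p:many}}\label{a:many}

We need two lemmas. The first builds a joint distribution for a quota.

\begin{lemma}\label{l:groups}
Let $k\in\{1,\dots,n\}$ and $\beta\in(0,1]$. If $\sum_{i=1}^kQ(i\beta/n)\le w$, then $\Vq\ge k\beta$.
\end{lemma}

\begin{proof}
Let $I_i=\bigl((i-1)\beta/n,\ i\beta/n\bigr]$ for $1\le i\le k$, and let $I_0=(k\beta/n,1]$. Draw a vector of labels $L=(L_1,\dots,L_n)$ as follows. With probability $\beta$, it is a uniformly random arrangement of $1,\dots,k$ and $n-k$ zeros. Otherwise it is the zero vector. Then $P(L_t=i)=|I_i|$ for all $t$ and $i$.

For $t\ge2$, draw $U_t$ uniformly from $I_{L_t}$. For period~1, cut each $I_i$ into intervals $J_\lambda$ of length $P(L=\lambda)$, one for each vector $\lambda$ with $\lambda_1=i$, and draw $U_1$ uniformly from $J_L$. All ranks are uniform on $[0,1]$, and $C_1$ reveals $L$.

Offer the quota $k$, and condition on a value $L\ne0$. Almost surely, the $k$ periods with nonzero labels are the $k$ cheapest, and their costs sum to less than $w$. Performing in exactly these periods is a feasible strategy. At almost every realization, it gives a positive payoff that no other set of periods exceeds. An optimal strategy must give the same payoff almost surely, so it meets the quota.
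\end{proof}

The second lemma contains the examples. Let $w=1$ and $j\in\{2,\dots,n\}$. Take $\eta,\delta,\gamma\in(0,1)$, put $g=(1+\delta)/j$, and assume
\begin{equation}\label{e:params}
\gamma<g\qquad\text{and}\qquad (j-1)g+n\gamma<1 .
\end{equation}
With probability $\eta$, a cost is uniform on $[0,\gamma]$, and we call it \emph{low}. Otherwise it is uniform on $[g,g+\gamma]$, and we call it \emph{high}. This defines a continuous $F$ on $[0,1]$.

\begin{lemma}\label{l:example}
For this $F$, the following statements hold.

\noindent(a) $\displaystyle \Vq\le\max\Bigl\{j-1,\ \ jn\eta+\frac j\delta\bigl((j-1)g\eta+n\gamma\bigr)\Bigr\}$.

\noindent(b) Let $K\in\{1,\dots,n-j+1\}$ satisfy $\delta+n\gamma<g\bigl(1-(1-\eta)^K\bigr)$. Then a scheme with independent costs attains at least $j+(n-K-j+1)\eta$.
\end{lemma}

\begin{proof}
(a) Fix any joint distribution and any quota $k$. The agent stops once he meets the quota, so we may assume $k\ge j$. Let $Z$ be the number of low draws, and let $Z'$ be the number of low draws in the last $j-1$ periods. Let $\Pi$ be the agent's realized payoff, and let $Y$ be the number of his performances at a high cost. Define
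\[
\varphi(i)=\bigl(1-g(k-i)^+\bigr)^+ .
\]
Meeting the quota requires $Y\ge(k-Z)^+$. Hence $\Pi\le\varphi(Z)$ at every realization.

The agent could use the following strategy. He performs at every low draw in the first $n-j+1$ periods, and at no high draw there. If at most $j-1$ performances are then missing, he supplies them. Otherwise he stops. Since $(j-1)g<1<jg$, this gives him at least
\[
\varphi(Z-Z')-n\gamma\ \ge\ \varphi(Z)-gZ'-n\gamma .
\]
His actual strategy is optimal, so
\begin{equation}\label{e:regret}
E\bigl[\varphi(Z)-\Pi\bigr]\le(j-1)g\eta+n\gamma .
\end{equation}

Let $G$ be the event that he misses the quota or that $Y\ge j$. In the first case $\Pi\le-gY$, and in the second $\Pi\le1-gY\le Y/j-gY$. In both cases $\Pi\le-\delta Y/j$. Therefore $\varphi(Z)-\Pi\ge(\delta/j)\,Y\mathbf 1_G$ at every realization, and \eqref{e:regret} gives
\[
E[Y\mathbf 1_G]\le\frac j\delta\bigl((j-1)g\eta+n\gamma\bigr).
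\]
Off $G$ we have $Y\le j-1$ and $Z\ge k-Y\ge1$, so $Y\le(j-1)Z$. The number of performances is thus at most $Z+Y\le jZ+Y\mathbf 1_G$. Since $E[Z]=n\eta$, the bound follows.

\medskip
(b) Call the last $K$ periods the \emph{window}. Pay $\gamma$ for each performance. Pay also a prize of $1-n\gamma$ if the agent performs in each of the first $j-1$ periods and at least once in the window. The total never exceeds $1$.

An additional performance raises the payment by at least $\gamma$, so the agent performs at every low draw. Subtract from his payoff the quantity $\sum_t(\gamma-C_t)^+$, which does not depend on his actions. What remains is the prize, if he earns it, less a net cost in $(0,g]$ for each performance at a high draw.

Consider a period $t\le j-1$, and suppose he has performed in all earlier periods. If he skips period $t$, he loses the prize, and his remaining payoff is at most $0$. He could instead perform through period $j-1$, take every later low draw, and perform in period $n$ if the window contains no low draw. By independence, this yields in expectation at least
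\[
1-n\gamma-(j-1)g-g(1-\eta)^K=g\bigl(1-(1-\eta)^K\bigr)-\delta-n\gamma>0 .
\]
So he performs in each of the first $j-1$ periods. If he reaches period $n$ without a performance in the window, he performs then, because $g<1-n\gamma$ by \eqref{e:params}. This accounts for $j$ performances. The low draws in the $n-K-j+1$ periods between period $j-1$ and the window supply the rest.
\end{proof}

\noindent\emph{Proof of part (i).} Take a scheme with performance level $v>0$. By the first bound of Lemma~\ref{l:bounds}, $Q(v/n)\le w$. Lemma~\ref{l:groups} with $k=1$ then gives $\Vq\ge\min\{1,v\}$.

Next, let $k\geq1$ be an integer and $\beta\in(0,1]$, with $k+\beta\le v$. Since $i\beta\le i-1+\beta$ for $i\ge1$, the second bound of Lemma~\ref{l:bounds} gives
\[
\sum_{i=1}^kQ\Bigl(\frac{i\beta}n\Bigr)\le\sum_{i=1}^k\int_{i-1+\beta}^{i+\beta}Q\Bigl(\frac un\Bigr)\rmd u\le w .
\]
So $\Vq\ge k\beta$. If $v=j+\alpha$ with $j\ge2$ and $\alpha\in(0,1]$, apply this with $(k,\beta)=(j-1,1)$ and with $(k,\beta)=(j,\alpha)$. In all cases $\Vq\ge\Phi(v)$. As $\Phi$ is continuous, $\Vq\ge\Phi(V)$.

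\medskip
\noindent\emph{Proof of part (ii).}

\noindent\underline{Case 1}: $1\le v\le2$. Take $n=3$, $j=K=2$, $\delta=\eta-\eta^2$, and $\gamma=\eta^3$, with $\eta$ small. Condition \eqref{e:params} holds. Since $g>\frac12$,
\[
g\bigl(1-(1-\eta)^2\bigr)>\eta-\tfrac12\eta^2>\delta+3\gamma .
\]
By Lemma~\ref{l:example}(b), a scheme with independent costs attains at least $2$. The bound in Lemma~\ref{l:example}(a) is $\max\{1,\ 6\eta+2(g\eta+3\eta^3)/\delta\}$. As $\eta\to0$, it tends to $1=\Phi(v)$.

\noindent\underline{Case 2}: $v=j+\alpha$, with $j\ge2$ and $\alpha\in(0,1]$. For a large integer $N$, take
\[
n=N^3,\qquad K=N^2,\qquad \eta=\alpha N^{-3},\qquad \delta=N^{-2},\qquad \gamma=N^{-6}.
\]
Condition \eqref{e:params} holds for large $N$. So does the condition of Lemma~\ref{l:example}(b), whose left side is $O(N^{-2})$ and whose right side is asymptotic to $\alpha/(jN)$. Hence a scheme with independent costs attains at least $j+\alpha-O(1/N)$. By Lemma~\ref{l:example}(a), $\Vq\le\max\{j-1,\ j\alpha+O(1/N)\}$. Letting $N\to\infty$ proves the claim.

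\medskip
\noindent\emph{Proof of part (iii).} On $[0,2]$ we have $\Phi(v)\ge v/2$ and $v-\Phi(v)\le1$. On $(j,j+1]$, with $j\ge2$, the ratio $\Phi(v)/v$ is smallest, and the difference $v-\Phi(v)$ is largest, at $v=j+1-1/j$. Their values there are
\[
\frac{j-1}{j+1-1/j}\qquad\text{and}\qquad 2-\frac1j .
\]
The ratio equals $\frac25$ for $j=2$ and exceeds $\frac12$ for $j\ge3$. Part~(i) therefore gives both bounds. Part~(ii) with $v=\frac52$ shows that $\frac25$ cannot be raised. Part~(ii) with $v=j+1-1/j$ and $j$ large shows that $2$ cannot be lowered. \qed

\end{document}
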